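# Joint Learning and Pricing with Finite Resource Capacity: Rate-Optimal Regret without Concave Revenue

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study network revenue management when demand is known up to a parameter in $\mathbb R^q$. Chen, Jasin and Duenyas (2021) obtained the optimal $O(\sqrt k)$ regret over $k$ periods when demand is smooth and invertible in price, revenue is strongly concave, and the optimal price is interior. We prove the same bound, with no logarithmic factor, under a strictly weaker condition. In particular, if demand has bounded derivatives up to order two in the *parameter*, their statistical condition suffices, and both the price set and the dependence of demand on price may be arbitrary. We also determine how far this extends. If demand is $s$-smooth in the parameter and the parameter is identifiable to an integer order $\alpha$, the best regret guarantee is of order exactly $k^{\max\{1/2,\gamma\}}$, where $\gamma=(1+q/s)/(2+q/s+q/(2\alpha))$. Square-root regret can therefore be guaranteed if and only if $s\ge2\alpha$.

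*Key words:* network revenue management, demand learning, parametric demand models, nonconcave revenue, minimax regret

## 1. Introduction

A seller prices $n$ products that draw on $m$ nonreplenishable resources over $k$ periods. The seller knows the form of the demand function and must learn its parameters from sales. Performance is measured by *regret*, the expected shortfall from the revenue of a deterministic problem with known demand. Regret of order $\sqrt k$ is unavoidable even for one product with linear demand (Broder and Rusmevichientong 2012). Which parametric demand models allow the seller to attain this order?

The main theorem of Chen, Jasin and Duenyas (2021), henceforth CJD, attains it with a heuristic called Parametric Self-adjusting Control (PSC). After $\sqrt k$ periods of exploration, the estimation error is of order $k^{-1/4}$. Strong concavity turns this error into a loss of order $k^{-1/2}$ per period, while invertible demand and an interior optimum allow small price adjustments to correct resource consumption. These properties can fail in ordinary situations. Revenue may have several peaks when customers come from several segments, prices may be restricted to a menu, and the best price may lie at a cap.

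One stream of related work retains concavity. Ao, Jiang and Simchi-Levi (2026) adapt PSC to affine demand. For nonparametric demand, the line of work begun by Besbes and Zeevi (2012) has reached $\tilde O(\sqrt k)$ under concavity and regularity conditions (Miao and Wang 2024), where $\tilde O$ hides logarithmic factors. A second stream handles large action sets by exploiting a particular model. Examples are the linear models of Agrawal and Devanur (2016) and Ferreira, Simchi-Levi and Wang (2018), and the demand and choice models of Miao, Wang and Zhang (2026).

The work closest to ours in method has no resource constraints. Liu and Wang (2023) explore for $\sqrt k$ periods and then linearize the reward in its parameter. They obtain $\tilde O(\sqrt k)$ regret for twice differentiable models with a nondegenerate estimation problem. Wang (2026) shows that phased elimination has $O(d\sqrt k)$ regret for $d$-dimensional linear bandits on any fixed compact action set. Liu, Wang and Singh (2021) combine local linear learners to optimize a reward that is smooth in the action. Table 1 compares the relevant guarantees.

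**Table 1. Regret bounds for parametric models**

| Source | Dependence on the parameter | Requirements on price or action | Capacities | Regret |
|---|---|---|---|---|
| CJD, Theorem 1 | Nonlinear, nonsingular information | Smooth invertible demand, strong concavity, interior optimum | Yes | $O(\sqrt k)$ |
| Agrawal and Devanur (2016) | Linear | Boundedness | Yes | $\tilde O(\sqrt k)$ |
| Liu and Wang (2023) | Twice differentiable, nondegenerate | Boundedness | No | $\tilde O(\sqrt k)$ |
| Wang (2026) | Linear | Compactness | No | $O(\sqrt k)$ |
| Theorem 1 below | Nonlinear, $s\ge2\alpha$ | Boundedness | Yes | $O(\sqrt k)$ |
| Theorem 2 below | Nonlinear, $s<2\alpha$ | Boundedness | Yes | $\Theta(k^\gamma)$ |

**Our contributions.**

1. We introduce *Local Index Control* (LIC) and prove that its regret is $O(\sqrt k)$ under a condition implied by the assumptions of CJD. The condition also holds whenever $s\ge2\alpha$, without concavity, invertibility, continuity in price, or an interior optimum. It covers identifiable analytic families, including those with singular Fisher information.
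2. For $s<2\alpha$, we prove upper and lower bounds that match up to a constant. To our knowledge, the threshold and the exponent are new even without capacity constraints. The lower bound also shows that concavity cannot simply be deleted from the assumptions of CJD. With one product and one parameter, the remaining assumptions allow worst-case regret $\Omega(k^{6/11})$.

## 2. Problem Formulation

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector or the Frobenius norm of a matrix. A prime denotes transposition, $H^\dagger$ is the pseudoinverse of $H$, and $y^+=\max\{y,0\}$.

**The model.** There are $k$ periods, and the initial capacity is $kC$ with $C\in\mathbb R^m_{++}$. (The horizon $kT$ in CJD corresponds to replacing $(k,C)$ by $(kT,C/T)$.) A unit of product $j$ uses $A_{ij}\ge0$ units of resource $i$. The price set $\mathcal P\subseteq[0,\bar p]^n$ is an arbitrary nonempty set. A turn-off price $p^\infty$ yields no demand and no revenue.

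At most one unit is sold per period. Given the past and the price $p_t$, the demand vector $D_t\in\{0,1\}^n$ has mean $\lambda(p_t;\theta^*)$. The seller knows the family $\lambda$ and the compact set $\Theta\subset\mathbb R^q$, but not $\theta^*\in\Theta$. An *admissible control* is a nonanticipating, possibly randomized pricing rule that never exceeds capacity.

**The deterministic formulation and performance metric.** A *plan* $x$ is a finitely supported distribution on $\mathcal P\cup\{p^\infty\}$. To use a plan is to draw a price from it. Let $\lambda(x;\theta)$ and $r(x;\theta)$ be its expected demand and revenue, and define

$$V(\theta)=\sup_x\{r(x;\theta):A\lambda(x;\theta)\preceq C\},\qquad \rho^\pi(k;\theta)=kV(\theta)-\mathbf E^\pi_\theta\sum_{t=1}^kp_t'D_t .$$

The expected per-period revenue and consumption of any admissible control are matched by a feasible plan, so $\rho^\pi\ge0$. CJD use the benchmark $kv^D(\theta)$, where $v^D\le V$ is the same supremum over single prices in $\mathcal P$. We write $p^D(\theta)$ for its optimizer.

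**The assumptions of CJD.** They take $\mathcal P$ to be a box and each set $\lambda(\mathcal P;\theta)$ to be convex, and impose the following conditions.

- **A1.** Demand is $\mathsf C^2$ in price, with a $\mathsf C^2$ and $\omega$-Lipschitz inverse, and is $\mathsf C^1$ in $\theta$.
- **A2.** Replacing $\theta^*$ by $\theta$ changes $\lambda$, and each $\partial\lambda_j/\partial p_i$, by at most $\omega\|\theta-\theta^*\|$.
- **A3.** Revenue is bounded and is strongly concave in the demand rate, with bounded Hessian.
- **A4.** Each product has a turn-off price.
- **A5.** There are finitely many prices at which the demand law determines $\theta$, all outcome probabilities are bounded away from zero, and the joint Fisher information is uniformly positive definite.
- **A6.** The single-price problem is feasible for every $\theta$, and $p^D(\theta^*)$ is interior.

**Our assumptions.** We work with two conditions on how demand depends on the parameter.

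**I($\alpha$)** (Identifiability of order $\alpha\ge1$). *There are exploration prices $\tilde p^{(1)},\dots,\tilde p^{(\tilde q)}\in\mathcal P$ and $c_0>0$ such that $G(\theta)=(\lambda(\tilde p^{(l)};\theta))_{l\le\tilde q}$ is continuous and*
$$\|G(\theta_1)-G(\theta_2)\|\ge c_0\|\theta_1-\theta_2\|^\alpha\quad\text{for all }\theta_1,\theta_2\in\Theta .$$

**S($s$)** (Smoothness of order $s>0$). *Let $\bar s=\lceil s\rceil-1$. Each $\lambda_j(p;\cdot)$ extends to a function on $\mathbb R^q$ whose derivatives of orders $0,\dots,\bar s$ are bounded and whose derivatives of order $\bar s$ are $(s-\bar s)$-Hölder. The constants do not depend on $p$ or $j$.*

Condition S($s$) implies S($s'$) for $s'<s$. Lemma 2 below shows that A5 implies I(1). Larger values of $\alpha$ allow singular Fisher information.

## 3. Smooth Demand Function Family

Without curvature, acting on an estimate with error $k^{-1/4}$ can lose order $k^{-1/4}$ per period. Following Liu and Wang (2023), we use the estimate to choose a linear approximation and then continue learning within that approximation.

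### 3.1. Local models

We first express the capacity constraints as penalties, a standard device for bandits with knapsacks (see Agrawal and Devanur 2016). Let $\bar a=\max_{i,j}A_{ij}/C_i$ and $B=\bar p(2+\bar a)\sqrt{m+1}$. The *score* $Y_t\in\mathbb R^{m+1}$ of period $t$ is

$$Y_{t,0}=\frac{p_t'D_t}{B},\qquad Y_{t,i}=\frac{p_t'D_t+\bar p\,(1-(AD_t)_i/C_i)}{B},\quad i=1,\dots,m .$$

Thus $\|Y_t\|\le1$. Let $f(x;\theta)$ be the expected score of plan $x$, and let $F(x;\theta)=\min_{0\le i\le m}f_i(x;\theta)$. A feasible plan has $F=r/B$, so

$$V(\theta)/B\le\sup_xF(x;\theta)\le\bar p/B. \tag{1}$$

A *local model* $\mathcal M=(X,\varphi)$ of dimension $d\ge1$ consists of a finite nonempty set $X$ of plans and a feature map $\varphi:X\to\mathbb R^d$. Its *error* at $\theta$ is

$$e(\mathcal M;\theta)=\Big(\frac{V(\theta)}B-\max_{x\in X}F(x;\theta)\Big)^++\min_{W\in\mathbb R^{(m+1)\times d}}\max_{x\in X}\|f(x;\theta)-W\varphi(x)\|_\infty. \tag{2}$$

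The error is small when $X$ contains a good plan and scores are nearly linear on $X$. It never exceeds 3. Our general condition is as follows.

**LM($\alpha$)** (Local approximability). *Without knowing $\theta^*$, the seller can specify local models $\mathcal M(\theta_0,h)$, for $\theta_0\in\Theta$ and $h>0$, of a common dimension $d$ such that, for some $K\ge1$,*
$$e(\mathcal M(\theta_0,h);\theta^*)\le Kh^{2\alpha}\quad\text{whenever}\quad\|\theta_0-\theta^*\|\le h/K .$$

### 3.2. Local Index Control (LIC)

Each local model runs its own copy of the routine below. One *call* advances that copy by one selling period.

---

**Routine ELIM$(X,\varphi)$**

For each block $J=0,1,\dots$, reset $X_0=X$. For each phase $\ell=0,\dots,J$ of the block, set $\tau_\ell=2^{-\ell}$ and $N=512d^24^\ell(J-\ell+1)$, and do the following.

a. Choose a distribution $\nu$ on $X_\ell$ with at most $d^2$ support points such that, for $H=\sum_z\nu(z)\varphi(z)\varphi(z)'$, every $x\in X_\ell$ satisfies $\varphi(x)\in\operatorname{range}H$ and $\varphi(x)'H^\dagger\varphi(x)\le d$.

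b. Use each plan $z$ in the support $\lceil N\nu(z)\rceil$ times. Let $\bar Y(z)$ be its average score.

c. Set $\hat f(x)=\sum_z\nu(z)\,[\varphi(x)'H^\dagger\varphi(z)]\,\bar Y(z)$ and $\hat F(x)=\min_i\hat f_i(x)$.

d. Keep $X_{\ell+1}=\{x\in X_\ell:\hat F(x)\ge\max_{X_\ell}\hat F-\tau_\ell\}$.

---

The distribution in step a exists for every finite set of feature vectors. This is the Kiefer–Wolfowitz theorem applied in their span (Lattimore and Szepesvári 2020, Theorem 21.1).

---

**Local Index Control (LIC)**

*Tuning parameters:* an integer $L$, and a rule that assigns to each estimate a countable list of local models $\mathcal M_a$ with summable *credits* $b_a>0$.

*Stage 1 (Exploration).* Post each exploration price $L$ times, and collect the average demands in a vector $\hat G$. Choose $\hat\theta\in\arg\min_{\theta\in\Theta}\|\hat G-G(\theta)\|$. Form the list and start a copy of ELIM for every model with $b_a\ge1$.

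*Stage 2 (Selection).* Let $S_a(t)\in\mathbb R^{m+1}$ be the total score of the first $t$ calls to model $a$, and let $t_a$ be its number of calls so far. In each period, call a model with the largest index

$$\frac{b_a+\min_iS_{a,i}(t_a)}{t_a},$$

where the index is $+\infty$ if $t_a=0$. If no model was started, post $p^\infty$.

*Closing rule.* In either stage, once some resource $i$ has fewer than $\max_jA_{ij}$ units left, post $p^\infty$ for the rest of the season.

---

The closing rule makes LIC admissible.

**Theorem 1 (Rate-optimality of LIC).** *Suppose that I($\alpha$) and LM($\alpha$) hold. Set $L=\lceil\sqrt k\rceil$ and $\delta=k^{-1/(4\alpha)}$, and use the models $\mathcal M(\hat\theta,2^a\delta)$ with credits $b_a=2^{-a}\sqrt k$, $a=0,1,\dots$. Then there is a constant $M_1$ such that*
$$\rho^{LIC}(k;\theta^*)\le M_1\sqrt k\quad\text{for all }k\ge1 .$$
*The hypotheses hold in each of the following cases.*

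*(a) Conditions I($\alpha$) and S($s$) hold with $s\ge2\alpha$. In particular, A5 and S(2) suffice. In this case $M_1$ does not depend on $\theta^*$.*

*(b) The assumptions of CJD hold, and their benchmark $v^D$ replaces $V$ in the regret and in (2).*

Part (b) shows that Theorem 1 contains the regret guarantee of CJD. Part (a) dispenses with their assumptions on the shape of demand and revenue. The order cannot be improved, because the $\Omega(\sqrt k)$ example $\lambda(p;\theta)=1/2+\theta-\theta p$ of Broder and Rusmevichientong (2012) satisfies every S($s$) and every I($\alpha$).

The credits explain why no logarithm appears. A poor model stops being called after it accumulates a deficit of about $b_a$. The index of a good model falls below its value by only about $d^2/b_a$. The seller can therefore insure against a large estimation error by giving the corresponding model a small credit. The next lemma makes this precise.

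**Lemma 1 (Regret for any list of models).** *Let $d_a$ be the dimension of $\mathcal M_a$. There is a universal constant $c$ such that*
$$\rho^{LIC}(k;\theta^*)\le cB\,\mathbf E\Big[1+\tilde qL+\sum_ab_a+k\inf_a\Big(\sqrt{d_a}\,e(\mathcal M_a;\theta^*)+\frac{d_a^2}{b_a}\Big)\Big].$$
*The same holds if $V(\theta^*)$ is replaced, in the regret and in (2), by any number not exceeding $\bar p$.*

Two further lemmas supply the estimate and the models.

**Lemma 2 (Estimation error).** *Under I($\alpha$), if $\delta\ge L^{-1/(2\alpha)}$, each moment of $U=\|\hat\theta-\theta^*\|/\delta$ is bounded uniformly in $L$, $\delta$ and $\theta^*$. If demand is $\mathsf C^1$ in $\theta$ near $\Theta$, then A5 implies I(1).*

**Lemma 3 (Taylor models).** *Under S($s$), there are a constant $K_s$ and local models $\mathcal M_s(\theta_0,h)$ of dimension $(m+1)\binom{q+\bar s}{q}$ such that*
$$e(\mathcal M_s(\theta_0,h);\theta)\le h^s+K_s\|\theta-\theta_0\|^s\quad\text{for all }\theta_0,\theta\in\Theta,\ h>0 .$$

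For analytic families, no quantitative statistical condition needs to be assumed.

**Corollary 1 (Analytic demand).** *Let $\Theta$ be a box, and let $\lambda$ be real analytic on a neighborhood of $\overline{\mathcal P}\times\Theta$. If distinct parameters give distinct demand functions on $\mathcal P$, then LIC can be tuned so that $\sup_\theta\rho^{LIC}(k;\theta)=O(\sqrt k)$.*

**Remark 1.** Consider two equally large logit segments on an interval of prices:
$$\lambda(p;\theta)=\frac{1/2}{1+e^{p-\theta_1-\theta_2}}+\frac{1/2}{1+e^{p-\theta_1+\theta_2}},\qquad\theta_2\ge0 .$$
The Fisher information is singular at $\theta_2=0$, so A5 fails. Revenue can have two peaks when the segments are far apart, and then A3 fails too. The complex poles in $p$ determine $\theta$, so Corollary 1 applies.

**Remark 2 (Sources of the design).** ELIM is a form of phased elimination, whose robustness to model error was studied by Lattimore, Szepesvári and Weisz (2020). Wang (2026) removes its logarithmic factor by varying the confidence level across phases and charging a failure to the current nested set. We use that argument, and extend it to an anytime fourth-moment bound for misspecified vector scores. Index rules over base learners appear in Cutkosky, Das and Purohit (2020) and Liu, Wang and Singh (2021). Unequal credits follow the unbalanced MOSS algorithm of Lattimore (2015). Our use of them is to cover the tails of the initial estimate while controlling every resource on each sample path.

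## 4. Demand Function Family with Limited Smoothness

When $s<2\alpha$, one Taylor model no longer covers the parameters that remain plausible after exploration. A regret budget of $k^\gamma$ locates $\theta^*$ to within $\delta=k^{-\gamma/(2\alpha)}$. A Taylor model is accurate enough only within radius $h=k^{-(1-\gamma)/s}$. The seller must therefore choose among about $(\delta/h)^q$ models, at a cost of about $\sqrt{k(\delta/h)^q}$. Equating this cost to the budget gives

$$(\delta/h)^q=k^{2\gamma-1},\qquad\gamma=\frac{1+q/s}{2+q/s+q/(2\alpha)}. \tag{3}$$

Note that $\gamma<1$, and that $\gamma>1/2$ exactly when $s<2\alpha$. The next theorem shows that this calculation gives the true rate.

**Theorem 2 (Exact order of regret).** *Let $0<s\le2\alpha$, and define $\gamma,\delta,h$ as above.*

*(a) Suppose that I($\alpha$) and S($s$) hold. Let $\{\theta_a\}$ be a maximal $h$-separated subset of $\Theta$. Set $L=\lceil k^\gamma\rceil$, and use the models $\mathcal M_s(\theta_a,h)$ with credits*
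$$b_a=k^{1-\gamma}\big(1+\|\theta_a-\hat\theta\|/\delta\big)^{-(q+1)}.$$
*Then there is a constant $M_2$ such that $\sup_\theta\rho^{LIC}(k;\theta)\le M_2k^\gamma$ for all $k\ge1$.*

*(b) Let $\alpha,n,q$ be positive integers. There are a constant $M_3>0$ and an instance satisfying I($\alpha$) and S($s$), both independent of $k$, such that $\sup_\theta\rho^\pi(k;\theta)\ge M_3k^\gamma$ for every $k\ge1$ and every admissible control $\pi$.*

*(c) If $\alpha=1$, $1<s<2$ and $n\ge\frac{q(2-s)}{(q+2)(s-1)}$, the instance in (b) can be chosen to satisfy all assumptions of CJD other than A3.*

For example, when $\alpha=1$ and demand is only Lipschitz in the parameter, the exact order is $k^{(2q+2)/(3q+4)}$. Taking $n=q=1$ and $s=5/4$ in part (c) gives the exponent $6/11$ stated in the introduction. Part (c) also shows that, in Theorem 1(a) with $\alpha=1$, S(2) cannot be weakened to any S($s$) with $s<2$, even for one product with smooth and strictly decreasing demand.

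**Remark 3.** The lower bound hides a bump in a flat revenue curve, as in Kleinberg and Leighton (2003), and offers informative but unprofitable actions, as in Hao, Lattimore and Wang (2020). The exponent comes from packing as many bumps as S($s$) permits into a parameter region that those actions cannot affordably resolve.

## 5. Closing Remarks

Smoothness in the unknown parameter can replace the usual shape assumptions in network revenue management, and the amount required is exactly twice the order of identifiability. Our results have two limitations. First, the lower bounds concern the worst case over $\Theta$ and are proved for integer $\alpha$. Second, LIC is not designed for computational efficiency. Building its plan sets may require many nonconvex optimizations, whereas PSC solves a single convex program. An equally light implementation for structured nonconcave families would be a useful next step.

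---

# Appendix

The letter $c$ denotes a positive constant that may change from line to line. It is universal in Section EC.1. Elsewhere it may depend on the instance, but not on $k$. The estimate $\hat\theta$ is always defined from a complete run of Stage 1, continued virtually if the season ends or sales close earlier.

## EC.1. Proof of Lemma 1

We use the following known inequality.

**Theorem EC.1 (Pinelis 1994, Theorem 3.5).** *Let $(Q_t)$ be a martingale in a Euclidean space with $Q_0=0$. Suppose its increments have norms bounded by constants whose squares sum to at most $\sigma^2$. Then $\mathbb P(\sup_t\|Q_t\|\ge y)\le2\exp(-y^2/(2\sigma^2))$ for every $y>0$.*

We also need a bound on the index of a single model, which we prove at the end of this section. We suppress $\theta^*$ from the notation.

**Lemma EC.1.** *Run ELIM indefinitely on a local model of dimension $d$, ignoring capacity, and let $S(t)$ be its cumulative score. Let $\varepsilon$ be the second term of (2), and put $v=\max_XF-32\sqrt d\,\varepsilon$. For every $b>0$, the random variable*
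$$Z=\sup_{t\ge1}\Big(v-\frac{b+\min_iS_i(t)}t\Big)^+$$
*satisfies $\mathbf EZ\le cd^2/b$.*

**Step 1: Coupling.** Consider the virtual process that runs LIC without its closing rule. The actual process agrees with it until closing. Condition on Stage 1, which fixes the list. Generate an independent infinite run of ELIM for each started model, and let each call read the next entry of that run. This construction gives the correct law for the virtual process.

Fix any model $a^*$ in the list, with dimension $d$, credit $b$ and error $e$. If $b<1$, the conditional regret is at most $k\bar p\le kBd^2/b$, as required. Otherwise take $v$ and $Z$ from Lemma EC.1 for this model, and put $w=v-Z$. The index of $a^*$ never falls below $w$. Hence every model has index at least $w$ whenever it is called. By (1), $w\le\bar p/B\le1$.

**Step 2: Cumulative scores.** Suppose that model $a$ has been called $t_a\ge1$ times. Its index just before the last call gives
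$$S_{a,i}(t_a-1)\ge(t_a-1)w-b_a\quad\text{for all }i,$$
and this inequality is trivial if $t_a=1$. Every coordinate of every score is at least $-1\ge w-2$. Since $b_a\ge1$, we obtain $S_{a,i}(t_a)\ge t_aw-3b_a$. Summing over models and adding the exploration periods yields

$$\sum_{u=1}^tY_{u,i}\ge tw-\Gamma\quad\text{for all }0\le t\le k\text{ and all }i,\qquad\Gamma=2\tilde qL+3\sum_ab_a. \tag{EC.1}$$

**Step 3: Revenue.** Let $t^*\le k$ be the number of periods before closing. If $t^*=k$, then (EC.1) with $i=0$ shows that revenue is at least $kBw-B\Gamma$.

If $t^*<k$, some resource $i$ satisfies $\sum_{t\le t^*}(AD_t)_i>(k-\bar a)C_i$. Applying (EC.1) to that resource gives
$$\sum_{t\le t^*}p_t'D_t\ge t^*Bw-B\Gamma+\bar p(k-t^*)-\bar p\bar a\ge kBw-B(\Gamma+1),$$
where we used $Bw\le\bar p$ and $\bar p\bar a\le B$.

By (2), $V-Bv\le32B\sqrt d\,e$. The conditional regret is therefore at most $B(32k\sqrt d\,e+k\,\mathbf EZ+\Gamma+1)$. Apply Lemma EC.1, take the infimum over $a^*$, and average over Stage 1. The only property of the number $V$ that we used is $V\le\bar p$. $\square$

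**Proof of Lemma EC.1.**

*Step 1: One phase.* Condition on the history before phase $\ell$ of block $J$. For $x\in X_\ell$, write $\mu_z=\nu(z)\varphi(x)'H^\dagger\varphi(z)$. Then $\sum_z\mu_z\varphi(z)=\varphi(x)$. By the Cauchy–Schwarz inequality, $\sum_z|\mu_z|\le(\varphi(x)'H^\dagger\varphi(x))^{1/2}\le\sqrt d$. Consequently,
$$\Big\|\sum_z\mu_zf(z)-f(x)\Big\|_\infty\le(1+\sqrt d)\varepsilon\le2\sqrt d\,\varepsilon .$$

Define
$$\Xi=\sum_z\nu(z)(H^\dagger)^{1/2}\varphi(z)\,(\bar Y(z)-f(z))',\qquad\xi_\ell=\sqrt d\,\|\Xi\| .$$
The random part of $\hat f(x)$ is $\Xi'(H^\dagger)^{1/2}\varphi(x)$, whose norm is at most $\xi_\ell$. Hence
$$|\hat F(x)-F(x)|\le E_\ell:=2\sqrt d\,\varepsilon+\xi_\ell\quad\text{for all }x\in X_\ell .$$

Let $n_z=\lceil N\nu(z)\rceil$. Each support point $z$ contributes to $\Xi$ a total of $n_z$ independent centered terms, each of norm at most $2\sqrt d\,\nu(z)/n_z$. The squares of these bounds sum to at most $4d/N$. Theorem EC.1 gives

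$$\mathbb P(\xi_\ell>\tau_\ell/4)\le2\exp\Big(-\frac{N\tau_\ell^2}{128d^2}\Big)=2e^{-4(J-\ell+1)}. \tag{EC.2}$$

*Step 2: One block.* Let $\Omega_J=\max_{\ell\le J}\tau_\ell\mathbf 1\{\xi_\ell>\tau_\ell/4\}$. By (EC.2),
$$\mathbf E\Omega_J^4\le\sum_{\ell=0}^J16^{-\ell}\,2e^{-4(J-\ell+1)}\le16^{-J}.$$
We claim that

$$v-F(x)\le4\tau_\ell+4\Omega_J\quad\text{for all }\ell\le J,\ x\in X_\ell. \tag{EC.3}$$

Call $\max_XF-F(x)$ the gap of $x$. Let $\ell_0$ be the first phase with $E_\ell>\tau_\ell/2$, or $\infty$ if there is none. A maximizer of $F$ survives every phase before $\ell_0$. Thus, for $1\le\ell\le\ell_0$, each plan in $X_\ell$ has gap at most $\tau_{\ell-1}+2E_{\ell-1}\le4\tau_\ell$. For $\ell=0$, the gap is at most $2\le4\tau_0$.

For $\ell>\ell_0$, we have $X_\ell\subseteq X_{\ell_0}$, so the gap is at most $4\tau_{\ell_0}$. By the definition of $\ell_0$, either $\xi_{\ell_0}>\tau_{\ell_0}/4$ or $2\sqrt d\,\varepsilon>\tau_{\ell_0}/4$. In both cases $4\tau_{\ell_0}\le4\Omega_J+32\sqrt d\,\varepsilon$. This proves (EC.3).

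Each phase lasts between $N$ and $2N$ calls, so block $J$ lasts between $512d^24^J$ and $cd^24^J$ calls. Let $x_t$ be the plan used in call $t$. By (EC.3), the sum of $(v-F(x_t))^+$ over the block is at most
$$cd^2\sum_{\ell=0}^J2^\ell(J-\ell+1)+cd^24^J\Omega_J .$$
Its $L^4$ norm is therefore at most $cd^22^J$.

*Step 3: All times.* Let $T_J\le cd^24^J$ be the last call of block $J$, and put $\Delta_J=\max_{t\le T_J}(tv-\min_iS_i(t))^+$. Since $f_i\ge F$,
$$\Delta_J\le\sum_{t\le T_J}(v-F(x_t))^++\max_{t\le T_J}\Big\|\sum_{u\le t}(Y_u-f(x_u))\Big\| .$$
The first term has $L^4$ norm at most $cd^22^J$, by summing Step 2 over blocks. The second has $L^4$ norm at most $c\sqrt{T_J}$, by Theorem EC.1. Hence $(\mathbf E\Delta_J^4)^{1/4}\le cd^22^J$.

We always have $Z\le2$, so we may assume that $b\ge2048d^2$. Then $\Delta_0\le2T_0\le b$, and block 0 contributes nothing to $Z$. Every call $t$ in a block $J\ge1$ satisfies $t\ge d^24^J$. Using $(\Delta-b)^+\le\min\{\Delta,\Delta^4/b^3\}$, we obtain
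$$\mathbf EZ\le\sum_{J\ge1}\frac{\mathbf E(\Delta_J-b)^+}{d^24^J}\le c\sum_{J\ge1}\min\Big\{2^{-J},\frac{d^64^J}{b^3}\Big\}\le\frac{cd^2}b .$$
The last inequality follows by splitting the sum at $2^J=b/d^2$. $\square$

## EC.2. Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** By I($\alpha$) and the definition of $\hat\theta$,
$$c_0\|\hat\theta-\theta^*\|^\alpha\le\|G(\hat\theta)-G(\theta^*)\|\le2\|\hat G-G(\theta^*)\| .$$
The vector $\hat G-G(\theta^*)$ is a sum of $\tilde qL$ independent centered vectors of norm at most $2/L$. Theorem EC.1 gives $\mathbb P(U\ge y)\le2\exp(-c_0^2y^{2\alpha}/(32\tilde q))$, which bounds every moment.

Now assume A5, so that $G$ is injective. With $\lambda_0=1-\sum_{j\ge1}\lambda_j$, the Fisher information is
$$\sum_{l=1}^{\tilde q}\sum_{j=0}^n\frac{\nabla_\theta\lambda_j(\tilde p^{(l)};\theta)\,\nabla_\theta\lambda_j(\tilde p^{(l)};\theta)'}{\lambda_j(\tilde p^{(l)};\theta)} .$$
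It is positive definite, so the Jacobian $DG(\theta)$ has trivial kernel.

If I(1) failed, there would be pairs $\theta_i\ne\tilde\theta_i$ with $\|G(\theta_i)-G(\tilde\theta_i)\|/\|\theta_i-\tilde\theta_i\|\to0$. Pass to a subsequence along which both points and their normalized difference converge. By injectivity, the two points have a common limit $\theta$. The limiting unit vector then lies in the kernel of $DG(\theta)$, a contradiction. $\square$

**Proof of Lemma 3.** Each $f_i(x;\cdot)$ is an average of affine functions of $\lambda(p;\cdot)$ with uniformly bounded coefficients. It therefore satisfies the bounds in S($s$), uniformly in $x$. In particular, the functions $F(x;\cdot)$ are uniformly equicontinuous.

Choose a finite subset of $\Theta$ such that every $\theta$ has a representative $\tilde\theta$ in it with $\sup_x|F(x;\theta)-F(x;\tilde\theta)|\le h^s/3$. For each representative, put into $X$ a plan within $h^s/3$ of $\sup_xF(x;\tilde\theta)$. By (1), the first term of (2) is then at most $h^s$ for every $\theta$.

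Let $\varphi(x)$ list the partial derivatives of orders $0,\dots,\bar s$ of all the functions $f_i(x;\cdot)$ at $\theta_0$. The Taylor polynomial of $f(x;\cdot)$, evaluated at $\theta$, equals $W\varphi(x)$ for a matrix $W$ that depends only on $\theta-\theta_0$. Its remainder is at most $K_s\|\theta-\theta_0\|^s$, uniformly in $x$. This bounds the second term of (2). $\square$

## EC.3. Proofs of Theorem 1 and Corollary 1

**The regret bound.** Let $U=\|\hat\theta-\theta^*\|/\delta$, and let $a$ be the smallest nonnegative integer with $2^a\ge KU$. Then $2^a\le1+2KU$, and LM($\alpha$) gives
$$e(\mathcal M(\hat\theta,2^a\delta);\theta^*)\le K(1+2KU)^{2\alpha}k^{-1/2}.$$
The credits sum to $2\sqrt k$. Lemma 1 yields
$$\rho^{LIC}(k;\theta^*)\le cB\sqrt k\;\mathbf E\big[\tilde q+\sqrt d\,K(1+2KU)^{2\alpha}+d^2(1+2KU)\big].$$
By Lemma 2, the expectation is bounded independently of $k$.

**Part (a).** Condition S($2\alpha$) holds. By Lemma 3, the models $\mathcal M_{2\alpha}(\theta_0,h)$ satisfy LM($\alpha$) with $K=1+K_{2\alpha}$. All constants are uniform in $\theta^*$. The statement about A5 follows from Lemma 2.

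**Part (b).** CJD allow $C_i=0$. Under A1 and A6, however, every product has positive demand at $p^D(\theta^*)$, so such a resource is used by no product and can be deleted. Lemma 2 gives I(1).

To verify LM(1), write $\lambda^D(\theta)=\lambda(p^D(\theta);\theta)$. Lemma EC.1(a) of CJD states that, under their assumptions, there are $\kappa,\bar\delta>0$ such that
$$\|\lambda^D(\theta_0)-\lambda^D(\theta^*)\|\le\kappa\|\theta_0-\theta^*\|\quad\text{whenever }\|\theta_0-\theta^*\|\le\bar\delta .$$
Put $p_0=p^D(\theta_0)$. For such $\theta_0$, A1 and A2 imply

$$\|p_0-p^D(\theta^*)\|\le\omega\|\lambda(p_0;\theta^*)-\lambda^D(\theta^*)\|\le\omega(\omega+\kappa)\|\theta_0-\theta^*\|. \tag{EC.4}$$

Define $\mathcal M(\theta_0,h)$ as follows. Its plans are the single prices in a finite $h^2$-net of $\{p\in\mathcal P:\|p-p_0\|\le h\}$. Its features are
$$\varphi(p)=\big(1,\ p,\ \lambda(p;\theta_0),\ p'\lambda(p;\theta_0)\big)\in\mathbb R^{2n+2}.$$

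Take $K\ge\max\{3,1/\bar\delta,\omega(\omega+\kappa)\}$, and suppose that $\|\theta_0-\theta^*\|\le h/K$. If $h\ge1$, the error is at most $3\le Kh^2$. If $h<1$, then (EC.4) shows that the net contains a point within $h^2$ of $p^D(\theta^*)$. The function $F(\cdot;\theta^*)$ is Lipschitz in price and equals $v^D(\theta^*)/B$ at $p^D(\theta^*)$. Thus the first term of (2) is at most $ch^2$.

Next let $g=\lambda(p_0;\theta^*)-\lambda(p_0;\theta_0)$. Integrating the derivative bound in A2 along the segment from $p_0$ to a net point $p$ gives
$$\|\lambda(p;\theta^*)-\lambda(p;\theta_0)-g\|\le n\omega h\|\theta_0-\theta^*\|\le n\omega h^2 .$$
Substituting $\lambda(p;\theta_0)+g$ for demand makes the expected score linear in $\varphi(p)$. Hence the second term of (2) is also at most $ch^2$. These constants do not depend on $K$, so increasing $K$ establishes LM(1). $\square$

**Proof of Corollary 1.** Compactness and a smooth cutoff in $\theta$ give S($s$) for every $s$. It remains to establish I($\alpha$) for some $\alpha$.

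The ring of germs of real analytic functions along a compact semianalytic set is Noetherian (Frisch 1967). Along $\Theta\times\Theta$, the ideal generated by all the functions $\lambda_j(p;\theta_1)-\lambda_j(p;\theta_2)$ is therefore generated by finitely many of them. Use the corresponding prices to define $G$. If $G(\theta_1)=G(\theta_2)$, the two demand functions agree on $\mathcal P$, and so $\theta_1=\theta_2$.

The Łojasiewicz inequality (Bierstone and Milman 1988, Theorem 6.4) applies to continuous subanalytic functions $g_1,g_2$ on a compact subanalytic set. If $g_2$ vanishes wherever $g_1$ does, it gives $|g_1|\ge c|g_2|^\alpha$ for some $c,\alpha>0$. Apply it to $g_1=\|G(\theta_1)-G(\theta_2)\|^2$ and $g_2=\|\theta_1-\theta_2\|^2$. Since $\Theta$ is bounded, we may take $\alpha\ge1$. Theorem 1(a) now applies. $\square$

## EC.4. Proof of Theorem 2

**Proof of part (a).** By (3), $\delta\ge h$. A volume comparison shows that, for $i\ge0$, at most $(3\cdot2^i\delta/h)^q$ of the points $\theta_a$ lie within $2^i\delta$ of $\hat\theta$. Summing over dyadic shells and using (3),
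$$\sum_ab_a\le k^{1-\gamma}\sum_{i\ge0}(3\cdot2^i\delta/h)^q\,2^{-(i-1)(q+1)}\le ck^{1-\gamma}(\delta/h)^q=ck^\gamma .$$

By maximality, some $\theta_a$ lies within $h$ of $\theta^*$. By Lemma 3, its model has error at most $(1+K_s)h^s=(1+K_s)k^{\gamma-1}$. With $U=\|\hat\theta-\theta^*\|/\delta$, its credit satisfies $k/b_a\le k^\gamma(2+U)^{q+1}$. Lemmas 1 and 2 complete the proof. $\square$

**Proof of part (b).**

*Step 1: The instance.* Let $\Theta=[0,1]^q$, $\mathcal P=[1,4]^n$, $m=1$, $A=(1,\dots,1)$ and $C=1$. Capacity never restricts sales, and $V(\theta)=\max_pr(p;\theta)$. For $j\ge1$, define
$$\delta_j=2^{-j},\quad k_j=\delta_j^{-2\alpha/\gamma},\quad\varepsilon_j=k_j^{\gamma-1},\quad h_j=\varepsilon_j^{1/s}/8,\quad N_j=\lfloor\delta_j/(2h_j)\rfloor^q,\quad w_j=N_j^{-1/n}/8 .$$
By (3), $(\delta_j/\varepsilon_j^{1/s})^q=k_j\varepsilon_j^2\ge1$. Therefore

$$\max\{4,k_j\varepsilon_j^2\}\le N_j\le4^qk_j\varepsilon_j^2. \tag{EC.5}$$

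In the cube $[\delta_j,2\delta_j]^q$, place $N_j$ disjoint open balls of radius $h_j$, with centers $\theta_{j,a}$. These parameter balls are also disjoint across different $j$. For each $j$, place $N_j$ disjoint open balls $\mathcal B_{j,a}$ of radius $w_j$ in $[5/4,7/4]^n$, with centers $z_{j,a}$.

In any dimension, let $\psi(y)=\exp(1-1/(1-\|y\|^2))$ for $\|y\|<1$, and let $\psi(y)=0$ otherwise. Set
$$\beta(p;\theta)=\sum_{j\ge1}\sum_{a=1}^{N_j}\varepsilon_j\,\psi\Big(\frac{\theta-\theta_{j,a}}{h_j}\Big)\,\psi\Big(\frac{p-z_{j,a}}{w_j}\Big).$$

Let $g$ be smooth and nonincreasing, equal to $1$ on $[1,2]$ and to $1/2$ on $[3,4]$. Let $\chi_1,\dots,\chi_q$ be smooth $[0,1]$-valued functions with disjoint supports in $(3,4)$, with $\chi_i(y_i)=1$ at some point $y_i$. For a fixed $\eta\in(0,1/4]$, define
$$u(p;\theta)=g(p_1)+\eta\sum_{i=1}^q\theta_i^\alpha\chi_i(p_1)+\eta\beta(p;\theta),$$
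$$\lambda_1(p;\theta)=\frac{u(p;\theta)}{4np_1},\qquad\lambda_l(p;\theta)=\frac1{4np_l}\quad(l\ge2).$$
Here $\theta_i$ is the $i$th coordinate of $\theta$. We have $1/2\le u\le5/4$ and $r=(n-1+u)/(4n)$. At every price in $\mathcal P$, every outcome, including no purchase, has probability at least $1/(32n)$.

*Step 2: The assumptions.* At $\tilde p^{(i)}=(y_i,2,\dots,2)$, we have $\lambda_1=(1/2+\eta\theta_i^\alpha)/(4ny_i)$. The inequality $|x^\alpha-y^\alpha|\ge|x-y|^\alpha$ for $x,y\ge0$ gives I($\alpha$).

For S($s$), extend the polynomials $\theta_i^\alpha$ with a smooth cutoff. At level $j$, the $\theta$-derivatives of order $i\le\bar s$ of the terms of $\beta$ are $O(h_j^{s-i})$. The supports are disjoint and $h_j$ decays geometrically, so the differentiated series converge uniformly. By scaling, the derivatives of order $\bar s$ of the individual terms share a common $(s-\bar s)$-Hölder constant. At any two parameters, at most two terms are nonzero, so the sum is Hölder with twice that constant. All these bounds are uniform in $p$.

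*Step 3: Information.* Fix $k$ and $\pi$. If $\rho^\pi(k;0)\ge k^\gamma$, there is nothing to prove, so assume otherwise. Let $T_E$ count the periods with $3\le p_{t,1}\le4$. Under $\theta=0$, each such period loses at least $1/(8n)$. Hence $\mathbf E_0T_E\le8nk^\gamma$.

Choose a constant $\Lambda>1$ with $\Lambda^{-1}+8n4^\alpha\Lambda^{-\gamma}\le1/8$. Let $j$ be the first index with $k_j\ge\Lambda k$, so that $k_j\le2^{2\alpha/\gamma}\Lambda k$. Let $T_a$ count the periods with $p_t\in\mathcal B_{j,a}$. These balls are disjoint, so some $a$ satisfies $\mathbf E_0T_a\le k/N_j$.

The demand laws under $0$ and $\theta_{j,a}$ differ in only two regions. On $\mathcal B_{j,a}$, the value of $u$ changes by at most $\eta\varepsilon_j$. On $\{3\le p_1\le4\}$, it changes by at most $\eta(2\delta_j)^\alpha$. A change $\Delta u$ moves two outcome probabilities by at most $|\Delta u|/(4n)$ each. The one-period Kullback–Leibler divergence is at most the chi-square divergence, which is at most $4(\Delta u)^2/n$. By the chain rule and (EC.5),
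$$\mathrm{KL}(\mathbb P^\pi_0\,\|\,\mathbb P^\pi_{\theta_{j,a}})\le\varepsilon_j^2\,\mathbf E_0T_a+4^\alpha\delta_j^{2\alpha}\,\mathbf E_0T_E\le\frac k{k_j}+8n4^\alpha\Big(\frac k{k_j}\Big)^\gamma\le\frac18 .$$

*Step 4: Regret.* By Pinsker's inequality, the two laws are within $1/4$ in total variation. Thus $\mathbf E_{\theta_{j,a}}T_a\le k/N_j+k/4\le k/2$.

Under $\theta_{j,a}$, the maximum of $u$ is $1+\eta\varepsilon_j$, while $u\le1$ outside $\mathcal B_{j,a}$. Each period outside that ball, including a period at $p^\infty$, loses at least $\eta\varepsilon_j/(4n)$. Therefore
$$\rho^\pi(k;\theta_{j,a})\ge\frac{\eta k\varepsilon_j}{8n}\ge\frac\eta{8n}\big(2^{2\alpha/\gamma}\Lambda\big)^{\gamma-1}k^\gamma.\qquad\square$$

**Proof of part (c).** For $\alpha=1$, put
$$\zeta=\frac{2\gamma-1}{1-\gamma}=\frac{q(2-s)}{s(q+2)} .$$
By (EC.5), $N_j\le4^q\varepsilon_j^{-\zeta}$. The condition on $n$ is equivalent to $\zeta/n\le1-1/s$, so $w_j\ge c\varepsilon_j^{1-1/s}$. Since $1<s<2$, the four ratios
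$$\frac{\varepsilon_j}{h_j},\qquad\frac{\varepsilon_j}{w_j},\qquad\frac{\varepsilon_j}{w_j^2},\qquad\frac{\varepsilon_j}{h_jw_j}$$
are bounded uniformly in $j$. The parameter supports are disjoint. It follows that $\beta$ has bounded first and second price derivatives, and that $\beta$ and $\nabla_p\beta$ are uniformly Lipschitz in $\theta$. This proves A2 at every $\theta^*$.

Choose $\eta$ so small that $\partial u/\partial p_1\le1/16$. Then
$$\frac{\partial\lambda_1}{\partial p_1}=\frac{p_1\,\partial u/\partial p_1-u}{4np_1^2}\le-\frac1{256n}.$$
Also $u=1$ at $p_1=1$ and $u=1/2$ at $p_1=4$. Hence $\lambda(\cdot;\theta)$ maps $\mathcal P$ bijectively onto the convex set
$$\Big[\frac1{32n},\frac1{4n}\Big]\times\Big[\frac1{16n},\frac1{4n}\Big]^{n-1}.$$
Its Jacobian is triangular and bounded, with diagonal entries bounded away from zero. The inverse is therefore $\mathsf C^2$ and uniformly Lipschitz. Since $s>1$, demand is $\mathsf C^1$ in $\theta$, and A1 follows.

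For A4, allow $p_l=\infty$, setting $\lambda_l=0$ and $\beta=0$ there. The revenue and divergence bounds in Steps 3 and 4 remain valid at these additional prices.

At the prices $\tilde p^{(i)}$, the demand law determines $\theta$, and all outcome probabilities are at least $1/(32n)$. The joint Fisher information is diagonal, with diagonal entries bounded away from zero. This gives A5.

Finally, every price is feasible, and every $\theta$ has an optimal price in $[5/4,7/4]^n$. This gives A6. $\square$
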